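# How fast can a banded random coupling thermalize a nanoscale system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the late-time thermalization rate in the banded random matrix model of Genway, Ho and Lee, for a large bath with constant density of states. For coupling strength $c$ much larger than the bandwidth $W$, the rate is asymptotic to a constant times $c^{1/10}W^{9/10}$, far below the golden-rule value $2\pi c$. The constant is fixed by a pole of the tritronquée solution of Painlevé I. The result extends to every fixed step-shaped band profile. For every fixed shape of finite variance, we obtain the strong-coupling crossover from algebraic to exponential decay and a lower bound on the thermalization time. We also show that no bounded integrable profile gives relaxation faster than $e^{-O(t\log t)}$, and we construct one, with $E^{-2}$ wings, that attains this order.

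---

Genway, Ho and Lee [1] studied a small quantum system coupled to a bath by a random matrix of bandwidth $W$ and strength $c$. Replacing the coupling by a Brownian motion of matrices, they found Gaussian relaxation followed by an exponential tail of rate $2\pi c$. They proposed that both regimes persist for a general band profile $c(E)$, with rates set by $\int c(E)\,dE$ and $c(0)$. They also noted that their replacement overestimates the tail rate when $c\gg W$. Here we ask how fast the banded model can actually relax.

The self-consistent equation for this ensemble is due to Wigner [2]. Dabelow and Reimann [3,4] expressed the relaxation of observables through its solution. They found a Bessel law at infinite coupling and argued that its algebraic tail eventually becomes exponential at finite coupling. Their closed-form approximation, which is not intended for late times at very strong coupling, has a rate that saturates at order $W$. Rigorous relaxation formulas are known for weak unbanded coupling [5]. The work closest to ours is by Silvestrov [6]. He showed by a formal gradient expansion that the edge of the local density of states is rounded by the tritronquée solution, with the scaling exponent $4/5$ used below.

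We prove Silvestrov's scaling in the time domain. That alone does not determine the tail rate, for which $t\to\infty$ must be taken at fixed coupling. Our main task is to exchange the two limits. The example at the end of this Letter shows that, for general profiles, an exponential tail need not exist at all.

***The model.***— The system has Hamiltonian $H_S$ with $N_s\ge2$ levels $\varepsilon_s$. The bath levels $\epsilon_b$ fill $[-L,L]$ with asymptotically uniform density $1/(N_s\Delta)$. We take $H=H_0+V$, where $H_0$ has eigenvalues $E_{sb}=\varepsilon_s+\epsilon_b$. The real symmetric matrix $V$ has independent centered Gaussian entries of variance $c(E_{sb}-E_{s'b'})\Delta$, doubled on the diagonal.

A *profile* $c(E)$ is an even, nonnegative, bounded, integrable and almost everywhere continuous function of positive mass. Put
$$\sigma^2=\int c(E)\,dE,\qquad v(t)=\sigma^{-2}\int c(E)e^{iEt}dE .$$

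The initial state is $|S\rangle\otimes|b_0\rangle$ with $\epsilon_{b_0}\to0$. As $\Delta\to0$ and then $L\to\infty$, the averaged reduced density matrix tends to
$$\rho(t)=\frac{\mathbb 1}{N_s}+g(t)^2\Big[e^{-iH_St}\rho(0)e^{iH_St}-\frac{\mathbb 1}{N_s}\Big],\tag{1}$$
where $g$ is real, $|g|\le1$, and
$$g'=-\sigma^2\,(vg)*g,\qquad g(0)=1.\tag{2}$$
The star denotes convolution on $[0,t]$. This is the law of Refs. [3,4]; a proof for our setting is in Section I of the Supplemental Material. Thermalization and decoherence therefore share the rate
$$\Gamma=-\limsup_{t\to\infty}\,t^{-1}\log g(t)^2 .$$

To study strong coupling we fix a *shape* $\nu$, meaning a profile of unit mass and unit variance. We set $c(E)=\sigma^2w^{-1}\nu(E/w)$ and let $w/\sigma\to0$. The box profile of Ref. [1] has $\sigma^2=2cW$ and $w^2=W^2/3$.

***Central Result.***— Let $Y$ be the tritronquée solution of $Y''=6Y^2-x$. We use the following published facts.

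- $Y$ is meromorphic, and $Y=(x-x_0)^{-2}+O((x-x_0)^2)$ at each pole $x_0$. Also $Y=-\sqrt{x/6}+O(x^{-2})$ at infinity in closed subsectors of $|\arg x|<4\pi/5$ [7].
- $Y$ has no pole with $|\arg x|\le4\pi/5$ [8].
- The pole nearest the origin is $-x_*$, with $|x_*-2.38417|<10^{-5}$ [9].

Define $U(\xi)=\sqrt6\,e^{-4\pi i/5}\,Y(e^{-2\pi i/5}\xi)$. Then
$$U''=\sqrt6\,(U^2-\xi),\qquad U=\sqrt\xi+O(\xi^{-2}),\tag{3}$$
with the asymptotics valid in closed subsectors of $-2\pi/5<\arg\xi<6\pi/5$. All poles of $U$ lie in $6\pi/5<\arg\xi<8\pi/5$. Let $\kappa$ be the least distance from a pole of $U$ to the real axis. Then
$$1.40<x_*\sin(\pi/5)\le\kappa\le x_*\sin(2\pi/5)<2.27 .$$
Finally, set
$$\lambda=\big(\tfrac32\,\sigma w^4\big)^{1/5},\qquad F(\tau)=\frac{i}{2\pi\tau^2}\int_{\mathbb R}U''(\xi)e^{-i\xi\tau}d\xi .$$

**Theorem 1.** *If $\nu$ is a step function with finitely many jumps, then $\Gamma/\lambda\to2\kappa$ as $w/\sigma\to0$. In particular, for the box profile,*
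$$\Gamma=(2\kappa+o(1))\Big(\frac{cW^9}{18}\Big)^{1/10}\qquad(c/W\to\infty).\tag{4}$$
*For every shape, $\liminf\Gamma/\lambda\ge2\kappa$.*

**Theorem 2.** *For every shape, as $w/\sigma\to0$,*
$$g(\tau/\lambda)=(\lambda/\sigma)^{3/2}\Big[2\,\mathrm{Re}\big(e^{-2i\sigma\tau/\lambda}F(\tau)\big)+o(1)\Big]\tag{5}$$
*locally uniformly in $\tau>0$. For each sufficiently large fixed $\tau$ and all sufficiently small $w/\sigma$,*
$$\sup_{t\ge\tau/\lambda}g(t)^2>(\lambda/\sigma)^3e^{-2\kappa\tau}.\tag{6}$$

Thus reaching the accuracy on the right of (6), and staying within it, takes a time of at least $\tau/\lambda$.

**Theorem 3.** *For every profile, $\limsup_{t\to\infty}\log|g(t)|/(t\log t)>-\infty$. There is a continuous profile, bounded above and below by positive multiples of $1/(1+E^2)$, for which $0<g(t)\le(C/t)^t$ for $t\ge1$.*

***Edge Scaling.***— We first prove Theorem 2. Choose units with $\sigma=1$, so that $w^2=\sqrt{2/3}\,\lambda^{5/2}$ and $\lambda\to0$. The letters $C$ and $a$ denote positive constants independent of $\lambda$.

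Write $\hat h(z)=\int_0^\infty h(t)e^{izt}dt$, $G=-i\hat g$ and $\Sigma=-i\widehat{vg}$. Equation (2) becomes
$$G(z)\,[z-\Sigma(z)]=1,\qquad \Sigma(z)=\int\nu(e)\,G(z+we)\,de .\tag{7}$$
For $v\equiv1$ the solution is $g_0=J_1(2t)/t$. Its transform $G_0=(z-\sqrt{z^2-4})/2$ has modulus at most $1$ on the real axis.

Put $u=g-g_0$ and $d=(1-v)g$. Subtracting the equations for $G$ and $G_0$ gives $-i\sqrt{z^2-4}\,\hat u=\hat g\hat d-\hat u^2$. The functions $j_n=J_n(2t)$ satisfy $\hat j_0=i/\sqrt{z^2-4}$ and $j_0*g_0=j_1$. Hence
$$u=j_1*d+j_0*u*(d-u).$$

Regard $f=\lambda^{-3/2}g$, $f_0=\lambda^{-3/2}g_0$, $k_n=\lambda^{-1/2}j_n$ and $q=\lambda^{-1/2}(1-v)$ as functions of $\tau=\lambda t$. Then $\phi=f-f_0$ is a fixed point of
$$\mathcal T\phi=k_1*\big(q(f_0+\phi)\big)-k_0*\phi*\big(\phi-\sqrt\lambda\,q(f_0+\phi)\big).\tag{8}$$
Here $|k_0|,|k_1|\le C\tau^{-1/2}$, $|f_0|\le C\tau^{-3/2}$ and $0\le q\le\tau^2/\sqrt6$. Moreover $q\to\tau^2/\sqrt6$ locally uniformly.

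Give $C[0,T]$ the norm $\sup e^{-\beta\tau}|\phi|$. Convolution with $k_n$ has norm $O(\beta^{-1/2})$. The other operations in (8) are bounded and Lipschitz on any given ball, uniformly in $\beta$ and $\lambda\le1$. So for large $\beta$, the map $\mathcal T$ sends that ball into itself and contracts distances by $1/2$. Its fixed point is the true $\phi$. Indeed $\phi(0)=0$, so both lie in the ball once $\beta$ is increased further. In particular $\phi$ is bounded on $[0,T]$, uniformly in $\lambda$.

To identify the limit, write $[X]=2\,\mathrm{Re}(e^{-2i\tau/\lambda}X)$ and put
$$K=\frac{e^{i\pi/4}}{2\sqrt{\pi\tau}},\qquad F_0=\frac{iK}{\tau}.$$
Bessel asymptotics give $k_n-[i^nK]\to0$ in $L^1(0,T)$. They also give $f_0-[F_0]\to0$ locally uniformly for $\tau>0$.

For $X_1\in L^1$ and continuous $X_2$, we have $[X_1]*[X_2]-[X_1*X_2]\to0$ uniformly on $[0,T]$. This is the Riemann–Lebesgue lemma applied to the cross terms, whose amplitudes form a compact family in $L^1$.

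Define $\Phi$ by $\hat\Phi(\xi)=-i(U-\sqrt\xi)$ for $\mathrm{Im}\,\xi>0$. By (3), $\Phi$ is continuous and vanishes for $\tau\le0$. Since $\hat K=i/(2\sqrt\xi)$, the transform of $\tau^2(F_0+\Phi)$ is $iU''$. Thus $F_0+\Phi=F$, and the differential equation (3) is exactly the transform of
$$\Phi=K*\big(i\tau^2F/\sqrt6-\Phi*\Phi\big).$$
Comparison with (8) shows that $\mathcal T[\Phi]-[\Phi]\to0$ uniformly. Choose the ball large enough to contain $[\Phi]$. The contraction property then gives $\phi-[\Phi]\to0$ uniformly on $[0,T]$, which proves (5).

Now move the contour defining $F$ past the finitely many poles $\xi_j$ with $\mathrm{Im}\,\xi_j=-\kappa$. This is allowed because $U''=O(|\xi|^{-3/2})$. For some $\kappa'>\kappa$,
$$F(\tau)=i\sqrt6\,\tau\sum_je^{-i\xi_j\tau}+O(e^{-\kappa'\tau})\qquad(\tau\to\infty).\tag{9}$$
A nonzero trigonometric sum has mean square bounded below on all intervals of some fixed length. So for large $\tau$ there is $\tau'\in[\tau,\tau+C]$ with $|F(\tau')|\ge a\tau e^{-\kappa\tau}$. Increasing $\tau'$ by $O(\lambda)$ aligns the fast phase in (5) and gives (6). ∎

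***Derivation.***— We prove Theorem 1 in three steps.

*Step 1: the rate is at least $(2\kappa-o(1))\lambda$.* Let $\nu$ be any shape and fix $0<\gamma<\kappa$. By (9), the number $A^2=3+4\int_0^\infty\tau^4|F|^2e^{2\gamma\tau}d\tau$ is finite. We claim that for small $\lambda$,
$$\int_0^\infty\tau^4f^2e^{2\gamma\tau}d\tau\le A^2.\tag{10}$$

Suppose the integral over $[0,R]$ equals $A^2$ for some $R\ge1$. Put $h(t)=g(t)e^{\gamma\lambda t}$ for $t\le R/\lambda$, and $h=0$ afterwards. Then $\lambda\|t^2h\|_2=A$, with norms taken in the variable $t$. Differentiating the first equation in (7) twice gives
$$t^2g=2g*(tg)-2g*(tg)*(tvg)-g*g*(t^2vg).$$
On $[0,R/\lambda]$ the same identity holds for $h$. With $M=\sup_{\mathbb R}|\hat h|$, Plancherel's theorem and Young's inequality give
$$\|t^2h\|_2\le2M\|th\|_2+2M\|th\|_{4/3}^2+M^2\|t^2vh\|_2 .\tag{11}$$

On $\tau\le1$ we use $|g|\le1$ and the boundedness of $\phi$. On $1\le\tau\le R$ we use Hölder's inequality and the assumed value of the integral. This yields
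$$\|th\|_2^2\le C\log(2/\lambda),\qquad\|th\|_{4/3}\le C\lambda^{-1/4},\qquad\|h-g_0\|_1\le C\sqrt\lambda,$$
with $C$ independent of $R$. The last bound gives $M\le1+C\sqrt\lambda$. Hence (11) implies $\lambda\|t^2vh\|_2\ge A-C\sqrt\lambda$, and therefore
$$\int_0^R\big[1-v(\tau/\lambda)^2\big]\,\tau^4f^2e^{2\gamma\tau}d\tau\le C\sqrt\lambda .$$

Because $\nu$ is a density of unit variance, $1-v(\tau/\lambda)^2\ge a\min(\sqrt\lambda\,\tau^2,1)$. So, if $\sqrt\lambda\,T^2\le1$, the range $T\le\tau\le R$ contributes at most $C/T^2$ to $A^2$. Choose $T\ge1$ with $C/T^2\le1$. By (5) and dominated convergence, the range $[0,T]$ contributes at most $A^2-2$ for small $\lambda$. Thus the integral over $[0,R]$ never reaches $A^2$, which proves (10).

Now $ge^{\gamma\lambda t}\in L^2$, so (2) shows that $g'e^{\gamma\lambda t}$ is bounded. Integrating from infinity gives $\Gamma\ge2\gamma\lambda$.

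The bound (10) also makes $\int_T^\infty|\phi|\,d\tau$ uniformly small for large $T$. Together with $\phi-[\Phi]\to0$, this gives $\lambda^{-1/2}\hat u(2+\lambda\xi)\to\hat\Phi(\xi)$. Writing $\mathcal G(\xi)=G(2+\lambda\xi)$, we obtain
$$U_\lambda(\xi):=\frac{1-\mathcal G(\xi)}{\sqrt\lambda}\longrightarrow U(\xi)\tag{12}$$
locally uniformly for $\mathrm{Im}\,\xi>0$.

*Step 2: faster decay would force a polynomial bound on $\mathcal G$.* Now let $\nu$ be a step function with jumps at $e_1<\dots<e_n$. Suppose that $\Gamma>2\gamma\lambda$ for some fixed $\gamma>\kappa$, along a sequence $\lambda\to0$.

Then $\mathcal G$ is analytic and bounded on a half-plane slightly larger than $\mathrm{Im}\,\xi\ge-\gamma$, although the bound may depend on $\lambda$ arbitrarily. Put $\eta=w/\lambda$, so that $\lambda=\frac32\eta^4$. By analytic continuation of (7), $\mathcal G$ has no zeros there and
$$\frac1{\mathcal G(\xi)}=2+\lambda\xi-\int\nu(e)\,\mathcal G(\xi+\eta e)\,de .\tag{13}$$
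We exploit the absence of zeros by the Wronskian method of Borel and Cartan [10].

Let $\xi_0$ be a pole of $U$ with $\mathrm{Im}\,\xi_0=-\kappa$. The functions $U',\dots,U^{(n)}$ have poles of different orders, so their Wronskian is not identically zero. Choose $\xi_1$ near $\mathrm{Re}\,\xi_0+i$ where it is nonzero. Choose a closed disc $|\xi-\xi_1|\le r_*$ that lies in $\mathrm{Im}\,\xi>-\gamma$ and has $\xi_0$ in its interior.

Put $\mathcal G_j(\xi)=\mathcal G(\xi+\eta e_j)$. Differentiating (13) shows that $(1/\mathcal G)'-\lambda$ is a linear combination of the $\mathcal G_j$ with constant coefficients. Therefore $P=\mathcal GQ$, where
$$P=\frac{\mathrm{Wr}\big(\mathcal G_1,\dots,\mathcal G_n,(1/\mathcal G)'\big)}{\mathcal G_1\cdots\mathcal G_n\,\mathcal G^{-1}},\qquad Q=\lambda\,\frac{\mathrm{Wr}(\mathcal G_1,\dots,\mathcal G_n,1)}{\mathcal G_1\cdots\mathcal G_n}.$$
Both $P$ and $Q/\lambda$ are fixed polynomials in the derivatives of $\log\mathcal G$ of orders $1$ to $n+1$, evaluated at $\xi$ and the points $\xi+\eta e_j$.

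The Wronskian in $Q$ equals $\pm\lambda^{n/2}\det[U_\lambda^{(k)}(\xi+\eta e_j)]_{j,k=1}^n$. Take divided differences in $j$ and use (12). At $\xi_1$ the determinant is then asymptotic to a nonzero multiple of $\eta^{n(n-1)/2}\,\mathrm{Wr}(U',\dots,U^{(n)})(\xi_1)$. Hence
$$|Q(\xi_1)|\ge\eta^{C}.\tag{14}$$

For $0\le y\le\gamma$, let $\langle\cdot\rangle_y$ be the Poisson average over the line $\mathrm{Im}\,\xi=-y$, as seen from $\xi_1$. Its density is comparable to $(1+|\xi|^2)^{-1}$. Put
$$m(y)=1+\big\langle\,\big|\log|\mathcal G|\big|\,\big\rangle_y .$$
For fixed $\lambda$, (13) shows that the harmonic function $\log|\mathcal G|$ is $O(\log(2+|\xi|))$. So $m$ is bounded, and $\log|\mathcal G|$ equals its Poisson integral over each of these lines. Since $\mathcal G(\xi_1)\to1$, it follows that $m(y)\le2+2\langle\log^+|\mathcal G|\rangle_y$.

Differentiate the Poisson integral over the line of depth $y+\delta\le\gamma$. For $\mathrm{Im}\,\xi=-y$ and $1\le k\le n+1$ this gives
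$$\big|(\log\mathcal G)^{(k)}(\xi)\big|\le\frac{k!}{\pi}\int\frac{\big|\log|\mathcal G(\zeta)|\big|}{|\zeta-\xi|^{k+1}}|d\zeta|\le\frac{C(1+|\xi|)^2\,m(y+\delta)}{\delta^{k+1}}.$$
This bounds $\langle\log^+|P|\rangle_y$ and $\langle\log^+|Q|\rangle_y$ by $C\log[Cm(y+\delta)/\delta]$.

For fixed $\lambda$, $Q$ is analytic with polynomial growth, so $\langle\log|Q|\rangle_y\ge\log|Q(\xi_1)|$. We also have $\log^+|\mathcal G|\le\log^+|P|+\log^+|Q|-\log|Q|$. With (14), these facts give
$$m(y)\le C\log\frac{m(y+\delta)}{\delta\,\eta}$$
for small $\eta$.

Let $\Theta=\sup_{0\le y<\gamma}(\gamma-y)m(y)$, which is finite and at least $\gamma$. Taking $\delta=(\gamma-y)/2$ gives $\Theta\le C\log(\Theta/\eta)$, and hence $\Theta\le C\log(1/\eta)$. The Poisson formula now yields
$$|\mathcal G(\xi)|\le\eta^{-C}\qquad(|\xi-\xi_1|\le r_*).\tag{15}$$

*Step 3: a polynomial bound would remove the pole.* Rewrite (13) as
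$$\frac{(\mathcal G-1)^2}{\mathcal G}=\lambda\xi+\int\nu(e)\big[\mathcal G(\xi)-\mathcal G(\xi+\eta e)\big]de .$$
Let $D(r)=\max_{|\xi-\xi_1|\le r}|\mathcal G-1|$. Since $\nu$ is even, Taylor's formula and Cauchy's estimate give
$$\frac{D(r)^2}{1+D(r)}\le C\eta^4+\frac{4\eta^2D(r')}{(r'-r)^2}\qquad(r+2e_n\eta\le r'\le r_*).\tag{16}$$
Fix $r_1$ with $|\xi_0-\xi_1|<r_1<r_*$. While $D\ge1$, each use of (16) with a fixed gap $r'-r$ gains a factor $O(\eta^2)$. Starting from (15), a fixed number of uses gives $D(r_1)\le1$.

Let $\Psi=\max_{r\le r_1}(r_1-r)^2D(r)/\eta^2$, and let $r$ attain the maximum. If $r_1-r\le4e_n\eta$, then $\Psi\le16e_n^2$. Otherwise (16) with $r'=(r+r_1)/2$ gives $\Psi^2/2\le C+64\Psi$. In both cases $\Psi$ is bounded.

Since $\sqrt\lambda=\sqrt{3/2}\,\eta^2$, the functions $U_\lambda$ are locally uniformly bounded on $|\xi-\xi_1|<r_1$. By Montel's theorem a subsequence converges to an analytic function there. By (12) this limit is $U$, which has a pole at $\xi_0$. This contradiction proves Theorem 1. ∎

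We turn to the first part of Theorem 3. Suppose $\log|g(t)|/(t\log t)\to-\infty$. Then $G$ and $\Sigma$ are entire, and $\log|G(z)|\le C_\epsilon e^{\epsilon|z|}$ for every $\epsilon>0$. Since $G(z-\Sigma)=1$, the function $G$ has no zeros. The Borel–Carathéodory inequality shows that $\log G$, and hence $G'/G$, has exponential type zero.

On the real axis, $G'/G=-G(1-\Sigma')$ is bounded and tends to zero. An entire function of exponential type zero that is bounded on a line is constant [11]. So $G$ is constant, which is impossible. The matching example is constructed in Section II of the Supplemental Material. ∎

***Discussion.***— For the box profile at large $c/W$, Eq. (4) gives $\Gamma<3.40\,c^{1/10}W^{9/10}$. The rate $2\pi c$ is thus too large by a factor of order $(c/W)^{9/10}$. Doubling the true rate requires roughly a thousandfold increase in $c$. For step shapes at strong coupling, the rate is controlled by $\int c\,dE$ and $\int E^2c\,dE$, and $c(0)$ does not enter.

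The discrepancy appears before the crossover time $1/W$ of Ref. [1]. At times of order $1/\lambda\ll1/W$, the Gaussian law predicts a deviation from equilibrium of size $\exp[-\mathrm{const}\,(c/W)^{4/5}]$. By (5), the true envelope is of order $(W/c)^{6/5}$.

Our statements concern the static banded ensemble with a flat bath spectrum, with the large-bath limit taken first. They do not address the Brownian ensemble of Ref. [1] as a model in its own right. We expect that $\kappa=x_*\sin(2\pi/5)\approx2.267$, but have established only the bounds given above. The upper bound on $\Gamma$ uses the step structure, while the example in Theorem 3 has unbounded support. Whether every compactly supported profile has $\Gamma<\infty$ is left open.

## Supplemental Material

### I. The large-bath limit

We use Wigner's path counting. Let $O$ be a traceless system operator. Expand both exponentials in $\langle Sb_0|e^{iHt}Oe^{-iHt}|Sb_0\rangle$ in Dyson series. The terms with $2n$ factors of $V$ have total time-integration volume $(2t)^{2n}/(2n)!$. Each is a sum over closed paths of bath labels starting at $b_0$, and its average splits into $2^n(2n-1)!!$ Wick terms.

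A Wick term identifies labels so that its $n$ pairs form a connected multigraph with $m\le n$ free vertices. For fixed $L$ its size is at most $C^{n+1}\Delta^{n-m}$. The series is therefore dominated uniformly in $\Delta$, and only terms with $m=n$ survive. These are the plane trees, or equivalently the noncrossing pairings.

As $\Delta\to0$, each free sum $\Delta\sum_{sb}$ becomes $N_s^{-1}\sum_s\int dE$. Each tree is then $O(\sigma^{2n})$ uniformly in $L$, so we may let $L\to\infty$ term by term. After this, the energy integrals do not depend on the labels $s$.

If some pair encloses $O$, then $O$ sits at a free vertex and produces the factor $\sum_sO_{ss}=0$. The remaining pairings factorize between the two exponentials. They multiply each free propagator by a common function $g(t)$ or its conjugate. Decomposing a pairing at the partner of its last $V$ gives (2), whose unique solution is real. This proves (1). The same expansion shows that $g(t)$ is the limit of $e^{iE_{sb_0}t}\,\overline{\langle sb_0|e^{-iHt}|sb_0\rangle}$, so $|g|\le1$.

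### II. A profile with no exponential tail

A tilde denotes the Laplace transform. By (2), it suffices to find $g>0$ with the stated decay and $k$ with $1/\tilde g=p+\tilde k$, such that
$$c(E)=\frac1\pi\int_0^\infty\frac{k(t)}{g(t)}\cos Et\,dt\tag{17}$$
is a profile of the stated kind. We start from a smoothed Dickman function. Estimate (19) below is an analogue of the classical comparison between the Buchstab and Dickman functions [12].

*The basic pair.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac78]$ and to $0$ on $[1,\infty)$. Put $\theta=(1-\chi)/t$, and define
$$\tilde g_*=p^{-1}e^{-\tilde\theta},\qquad\tilde k_*=p\,(e^{\tilde\theta}-1).$$
The resulting convolution series are locally finite. So $g_*$ and $k_*$ are smooth, with $g_*=1$ and $k_*=0$ on $[0,\frac78]$.

Differentiation in $p$ gives $tg_*=\chi*g_*$, and hence $tg_*'=\chi'*g_*$. Thus $g_*$ has no first zero, so it is positive and nonincreasing. It follows that $tg_*(t)\le g_*(t-1)$ for $t\ge1$, and $tg_*(t)\ge\frac38g_*(t-\frac12)$ for $t\ge\frac78$. Therefore, for $0\le s\le t$,
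$$g_*(t)\le\frac1{\lfloor t\rfloor!},\qquad\frac{g_*(t-s)}{g_*(t)}\le(3+3t)^{2s+1},\qquad|g_*'|+|g_*''|\le C(1+t)^3g_* .\tag{18}$$
We claim that
$$|k_*^{(j)}(t)|\le Ce^{-at^{3/4}}g_*(t)\qquad(j=0,1,2).\tag{19}$$

Both $\tilde g_*(p)=\tilde g_*(0)\exp\int_0^1\chi(s)(e^{-ps}-1)\,ds/s$ and $\tilde k_*=1/\tilde g_*-p$ are entire. For large $y$ and $|x|\le e^y$,
$$\log\frac{|\tilde g_*(-y)\tilde g_*(-y+ix)|}{\tilde g_*(0)^2}=\int_0^1\chi(s)\,\frac{(e^{ys}-1)(1+\cos xs)-(1-\cos xs)}{s}\,ds\ge ae^{3y/4}.$$
Here we used that $\int_{3/4}^{7/8}(1+\cos xs)\,ds$ has a positive lower bound independent of $x$, while the negative term contributes $O(y)$.

For $|x|\ge e^y$ we use $\tilde\theta'=\widetilde{\chi'}/p=O(e^y|p|^{-7})$, valid when $\mathrm{Re}\,p\ge-y$. Integrating horizontally gives $\tilde k_*=O(|x|^{-4})$ for $\mathrm{Im}\,p=x$ and $-y\le\mathrm{Re}\,p\le1$. We may therefore invert on $\mathrm{Re}\,p=-y$. The case $x=0$ of the last display absorbs the terms of size $e^{O(y)}$, and we obtain
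$$|k_*^{(j)}(t)|\le e^{-yt}\,\tilde g_*(-y)\exp(-ae^{3y/4}).\tag{20}$$

The probability density $g_*(s)e^{ys}/\tilde g_*(-y)$ has mean $\mu=\int\chi(s)e^{ys}ds\le e^y$ and variance at most $\mu$. For large $t$, choose $y$ with $t=\mu-2\sqrt\mu$. Chebyshev's inequality and monotonicity give
$$\tfrac34\,\tilde g_*(-y)\le4\sqrt\mu\;g_*(t)\,e^{y(t+4\sqrt\mu)}.$$
Since $y\sqrt\mu=o(e^{3y/4})$ and $t\le e^y$, this turns (20) into (19). In particular $N_0=\|k_*/g_*\|_1$ is finite.

*Making the profile positive.* Let $\psi(t)=\alpha(1-Bt)_+^4$. We will choose $\alpha$ large, and then $B\ge8$ large. From now on, $C$ may depend on $\alpha$ but not on $B$. Define
$$\tilde h_\pm=e^{\pm\tilde\psi}-1,\qquad g_B=g_*+g_**h_+,\qquad k_B=h_-'+k_*+k_**h_- .$$
Since $h_-(0)=-\alpha$, we have $1/\tilde g_B=p-\alpha+\tilde k_B$. So $g=e^{-\alpha t}g_B$ and $k=e^{-\alpha t}k_B$ satisfy $1/\tilde g=p+\tilde k$.

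Clearly $g_B\ge g_*>0$. By (18), $g_B(t)e^{yt}\le\exp[y+e^y+\tilde\psi(-y)]$ for $y\ge0$. Taking $y=\log t$ gives $g(t)\le(C/t)^t$.

It remains to check (17). The power $\psi^{*n}$ is supported in $[0,n/B]$, and its $j$th derivative is at most $C^nB^{1-n+j}$ for $j\le3$. Hence, for large $B$,
$$h_\pm=\pm\psi+r_\pm,\qquad|r_\pm^{(j)}(t)|\le CB^{j-1}/\lceil Bt\rceil!\quad(j\le3).$$
Split each convolution into intervals of length $1/B$ and use (18) and (19). For $j\le2$ this gives
$$|g_*^{(j)}|*|h_\pm|+e^{at^{3/4}}\big(|k_*^{(j)}|*|h_\pm|\big)\le\frac CB(1+t)^4e^{C(3+3t)^{2/B}}g_*\le\frac CBe^{\sqrt t}g_* .$$
By (18) we also have $1/(g_*(t)\lceil Bt\rceil!)\le Ce^{-Bt}$. Consequently $|g_B'|\le Ce^{\sqrt t}g_B$ and $|g_B''|\le CBe^{\sqrt t}g_B$, while $g_B=1+O(1/B)$ on $[0,1/B]$.

Now write $k/g=-\psi'+R_1+R_2$, where
$$R_1=\psi'\Big(1-\frac1{g_B}\Big)+\frac{r_-'}{g_B},\qquad R_2=\frac{k_*+k_**h_-}{g_B}.$$
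The preceding bounds give $|R_1^{(j)}|\le CB^je^{-Bt/2}$ for $j\le2$. They also give $\|R_2\|_1\le N_0+C/B$ and $\|R_2''\|_1\le CB$, and $R_2$ vanishes near $0$. Two integrations by parts show that, for large $B$,
$$\Big|\int_0^\infty(R_1+R_2)\cos Et\,dt\Big|\le\frac{N_0+1}{1+x^2},\qquad x=E/B .$$
On the other hand,
$$-\int_0^\infty\psi'(t)\cos Et\,dt=\frac{12\alpha}{x^2}\Big[1-\frac{\sin^2(x/2)}{(x/2)^2}\Big],$$
which lies between two absolute positive multiples of $\alpha/(1+x^2)$. The number $N_0$ depends on neither $\alpha$ nor $B$. So for large $\alpha$, and then large $B$, the function (17) is continuous and comparable to $1/(1+E^2)$. Fourier inversion gives $k/g=\sigma^2v$, which completes the proof of Theorem 3. ∎
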